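# The Price of Non-Monotonicity in Last Switch Dependent Bandits Is Non-Elementary

Claude

*Autonomous unpublished manuscript*

## Abstract

Foussoul, Goyal, Papadigenopoulos and Zeevi gave a constant approximation for planning *last switch dependent* (LSD) bandits with monotone payoffs. They conjectured that none exists without monotonicity, and asked for inapproximability results. We show that monotonicity matters greatly, though in a different way. Without it, estimating the optimal average payoff of an instance $I$ within $1/\log\log\cdots\log|I|$ is NP-hard, for any fixed number of logarithms. Hence, unless P = NP, no approximation scheme runs in time $f(1/\epsilon)\,\mathrm{poly}(|I|)$ with $f$ bounded by a tower of exponentials of fixed height. With monotone payoffs, a doubly exponential $f$ suffices for additive error $\epsilon$. The hardness cannot be raised to a constant additive error, since we give a scheme for LSD bandits whose exponent is a tower in $1/\epsilon$. A simple $1/10$-approximation also disproves the conjecture as stated. The main tool is an alphabet reduction for probabilistically checkable proofs that is invariant under time shifts and can be carried out by arms that remember only their last play.

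## 1 Introduction

In many sequential decision problems, the value of an action depends on how it was used in the past. Restless bandits model this in full generality, but planning in them is intractable [PT99]. A line of work has therefore looked for structured models with good polynomial-time plans. Examples are recharging bandits [KI18, SLZZ21, PCS22] and blocking bandits [BSSS19]. These models assume that resting an arm never hurts. This excludes seasonal preferences, such as an item that is most welcome exactly a week after its last use.

**Last switch dependent bandits.** Laforgue, Clerici, Cesa-Bianchi and Gilad-Bachrach [LCCG22] proposed a model that includes both seasonality and satiation.

> **Problem (Planning LSD bandits).** An arm is in state $\tau>0$ after $\tau$ rounds of rest, and in state $-\tau$ after $\tau$ consecutive plays. Its payoff is a known function of its state, non-decreasing on the negative states. At most one arm is played per round. The goal is to maximize the long-run average payoff.

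Foussoul et al. [FGPZ23] obtained a $(1-1/e-\epsilon)$-approximation when payoffs are non-decreasing on all states. They expected this assumption to change the approximability dramatically, and their first open direction is to prove inapproximability without it. To our knowledge, only exact planning was known to be hard, and that holds with or without monotonicity.

**Summary of contributions.** Write $\exp_3(x)=2^{2^{2^x}}$. A function is *elementary* if it is bounded by a tower of exponentials of fixed height.

1. **Main result (Theorem 5.3).** It is NP-hard to estimate the optimal average payoff within additive error $1/\exp_3(O(\log^*|I|))$. So, unless P = NP, no scheme for additive or relative error runs in time $f(1/\epsilon)\,\mathrm{poly}(|I|)$ with $f$ elementary. This holds even if payoffs depend only on the time since the last play.
2. **Monotone payoffs are easier (Theorem 6.1).** Additive error $\epsilon$ is achievable with a doubly exponential $f$. At additive error $1/\log\log\log|I|$, the monotone problem is therefore in P, while the general one is NP-hard.
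3. **A tower suffices (Theorem 6.2).** For LSD bandits, every constant additive error is achievable in polynomial time, with an exponent that is a tower in $1/\epsilon$. There is also a $1/10$-approximation for arbitrary payoffs and any number of plays per round (Proposition 6.3).

Appendix A discusses related work and the origins of the techniques.

### 1.1 Technical Challenges and Roadmap

**Arms without memory.** An arm that is paid for several different waiting times may use them in any order, so it cannot directly encode a constraint. We use auxiliary arms to block all but a few *lanes* in every block of rounds. The lane of a play then records where the arm is on a prescribed route. However, a schedule can shift or mirror the lanes between distant times at almost no cost, which corrupts this record. Section 3 defines *relay systems*, which model such cheating. It also shows that three parallel copies of a route prevent cheating along the edges of an expander.

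**Long labels.** A hard relay system with $N$ sites has labels of $\log N$ bits, and the loss in translating it into a bandit grows with the label length. Section 4 replaces $b$-bit labels by roughly $\log b$-bit labels, at a cost that does not depend on $b$. This resembles proof composition, with two extra demands. All tests must be invariant under shifts. A route must also verify *every* bit of an old label, wherever the scheduler chooses to run it. Section 5 applies this step $O(\log^*N)$ times and then builds the bandit.

**Algorithms.** Section 6 gives the upper bounds. With monotone payoffs, a rarely played arm can wait for a free round. Without monotonicity its waiting times must be met exactly. We handle common waiting times by enumeration and rare ones by hypergraph matching.

Proofs not given in the main text are in Appendices B–E.

## 2 Problem Definition and Notation

There are $n$ arms. Arm $i$ has a payoff function $p_i:\mathbb Z\setminus\{0\}\to[0,1]$, which is constant from $\tau^{\max}$ upward and from $\tau^{\min}$ downward. As in [FGPZ23], it is given as an explicit table. The input length is $|I|$. At most $k$ arms are played per round, and $k=1$ unless stated otherwise.

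**State transitions.** Every arm starts in state $1$. A play moves a positive state to $-1$ and a negative state $\tau$ to $\tau-1$. A rest moves a negative state to $1$ and a positive state $\tau$ to $\tau+1$.

**Payoff functions.** In an *LSD instance*, each $p_i$ is non-decreasing on the negative states. In a *monotone instance*, it is non-decreasing everywhere. A *gap instance* is an LSD instance with payoff zero on negative states. There, a play made $g\ge2$ rounds after the previous play of the same arm earns $p_i(g-1)$. We say that the *gap* $g$ pays this amount.

**Objective.** Let $\mathrm{OPT}(T)$ be the best total payoff in $T$ rounds, and let $\mathrm{OPT}=\lim_T \mathrm{OPT}(T)/T$. Payoffs depend on a bounded part of the past, so a periodic schedule attains $\mathrm{OPT}$. An *$\epsilon$-optimal schedule* is an explicitly listed periodic schedule with average payoff at least $\mathrm{OPT}-\epsilon$. For randomized algorithms this is meant in expectation.

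**Standard tools.** We use good binary linear codes [Jus72] and the following results.

- **(T1) Expanders** [HLW06, Din07]. In time $\mathrm{poly}(q)$ one can construct $O(1)$ permutations of $[q]$ such that every set $X$ with $|X|\le q/2$ has $\Omega(|X|)$ elements that some permutation maps outside $X$.
- **(T2) Cayley expanders** [AR94, WX08]. In time $\mathrm{poly}(P)$ one can find $O(\log P)$ elements of $\mathbb Z_P$ whose Cayley graph has normalized edge expansion $\Omega(1)$.
- **(T3) The PCP theorem** [AS98, ALM+98, Din07]. For bounded-degree systems of binary constraints over a fixed alphabet, it is NP-hard to distinguish satisfiable systems from those in which every assignment violates a constant fraction of the constraints.
- **(T4) Assignment testers** [BGH+06, DR06, Din07]. A Boolean circuit can be converted in polynomial time into binary constraints over a fixed alphabet, on its input bits and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\delta$ from all accepted inputs, every extension violates an $\Omega(\delta)$ fraction of the constraints.

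We often use one consequence of expansion. If a function on the vertices changes across an $\eta$ fraction of the edges, then it is constant outside an $O(\eta)$ fraction of the vertices.

## 3 Relay Systems

### 3.1 Routes, Phases and Loose Solutions

**Definition 3.1 (Relay system).** A relay system consists of:

- a cyclic group $G$ of *sites* and a *label length* $b$;
- a set $J$ of $r$ *ports*, with a permutation $j\mapsto j^+$ whose cycles are called *layers*;
- for each port $j$, a *window* $W_j\subseteq[b]$ and a weight $w_j\in(0,1]$;
- a list of *routes*. A route belongs to one layer. For each port $j$ of that layer it specifies a string $a_j\in\{0,1\}^{W_j}$, which it *reads*, and a *step* $d_j\in G$.

The *size* of the system is $|G|$ plus the number of routes.

**Definition 3.2.** The system is *satisfiable* if there are labels $\sigma(x)\in\{0,1\}^b$ and routes $\theta(x,j)$, for $x\in G$ and $j\in J$, such that each route $\theta(x,j)$ belongs to the layer of $j$ and satisfies
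$$a_j=\sigma(x)|_{W_j}\qquad\text{and}\qquad\theta(x+d_j,j^+)=\theta(x,j).$$

Soundness must hold against a wider class of solutions. The phase of a site will stand for the position and orientation of the lanes near it.

**Definition 3.3 (Loose solution).** A loose solution of multiplicity $m$ gives each site $x$ a label $\sigma(x)$ and a *phase* from an arbitrary set. Every phase has a sign in $\{\pm1\}$, and $o(x)$ is the sign of the phase of $x$.

At each pair $(x,j)$ there are at most $m$ *tokens*. Each token carries a route of the layer of $j$ with $a_j=\sigma(x)|_{W_j}$. It has two ends, a *tail* and a *head*.

A *link* joins two ends of tokens that carry the same route. It has an *index* $j$ in that route's layer, and its two sites differ by $\pm d_j$. No end belongs to two links. A link of index $j$ is *honest* if it joins the head of a token at some $(x,j)$ to the tail of a token at $(x+o(x)d_j,\,j^+)$. We require:

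- **(L1)** Every link between sites of equal phase is honest.
- **(L2)** For any two distinct phases, all links between sites of the one and sites of the other belong to a single layer.

The *value* is the total weight of the indices of all links, divided by $m|G|$. The system is *$\gamma$-unsatisfiable* if every loose solution, of any multiplicity, has value at most $\sum_jw_j-\gamma$.

### 3.2 Networks and a First Hard Instance

**Definition 3.4 (Network).** A network has vertex set $K=\mathbb Z_P\times\mathbb Z_q$, with $P$ and $q$ coprime. The second coordinate is the *track*. An *assignment* $\xi$ gives each vertex a *content*, which is a bit string of a specified length.

There are $\Delta$ *rules*. Rule $i$ consists of a permutation
$$(h,v)\mapsto(h+s_i(v),\,\pi_i(v))$$
of $K$, and relations $R_{i,v}$ that the contents of $(h,v)$ and its image should satisfy. An assignment *fails* at a vertex if one of that vertex's relations is violated.

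We require that every $X\subseteq K$ with $|X|\le|K|/2$ has at least $\kappa|X|$ elements that some rule maps outside $X$. Here $\Delta$ and $\kappa>0$ are absolute constants.

Let $G$ be cyclic of order coprime to $|K|$. We define the *network layers* over the cyclic group $G\times K$, with labels of the form (track, content). Each rule $i$ gets three identical layers. Each of these has two ports, of weight $1$ and with full windows. It has one route for every $v$ and every $(\xi,\xi')\in R_{i,v}$:

- at the first port, the route reads $(v,\xi)$ and steps by $(0,s_i(v),\pi_i(v)-v)$;
- at the second port, it reads $(\pi_i(v),\xi')$ and takes the opposite step.

**Lemma 3.5.** *Consider a relay system over $G\times K$ that includes the network layers.*

*(a) If each fiber $\{g\}\times K$ has labels $(v,\xi_g(h,v))$ for an assignment $\xi_g$ that fails nowhere, then the network layers can be routed as in Definition 3.2.*

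*(b) Suppose the network layers contribute $6\Delta-\eta$ to the value of a loose solution. Then each $g$ has a phase $\phi_g$ of sign $o_g$, an offset $v_g$ and an assignment $\xi_g$ such that the following holds for all but an $O(\eta)$ fraction of the triples $(g,h,v)$. The assignment $\xi_g$ does not fail at $(h,v)$, and the site $(g,\,o_gh,\,o_gv+v_g)$ has phase $\phi_g$ and label $(v,\xi_g(h,v))$.*

Together with the PCP theorem, this gives the starting point.

**Lemma 3.6.** *It is NP-hard to distinguish satisfiable from $\Omega(1)$-unsatisfiable relay systems with $|G|=N$ prime, $b=O(\log N)$, $r=O(1)$ and size $O(N)$.*

## 4 Shrinking the Labels

We replace each site by a large fiber and spread its label over that fiber. The first ingredient lets a route verify a whole string by reading just two short symbols. Call two residues *close* if they differ by $0$ or $\pm1$.

**Lemma 4.1 (One-step equality test).** *For $b\ge2$ there is $P_0=2^{O(b)}$ such that the following holds for all $P\ge P_0$. For $a\in\{0,1\}^b$ there are steps $\delta_a\in\mathbb Z_P$ and maps $z_a:\mathbb Z_P\to\mathbb Z_{20b^3}$, computable in time $\mathrm{poly}(b,\log P)$, such that for all $a,a',h$,*
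$$z_{a'}(h)\text{ and }z_{a'}(h+\delta_a)\text{ are close}\iff a=a'.$$

The equivalence must hold for every $h$, because the scheduler chooses where a route runs. The second ingredient forces a fiber to display a shift of a valid table.

**Lemma 4.2 (Shift-invariant testing).** *Let $P=2^{O(b)}$ be prime, and let $Z:\{0,1\}^b\times\mathbb Z_P\to\{0,1\}^c$ be given by a circuit of size $\mathrm{poly}(b)$. For every prime $q\ne P$ above a threshold $\mathrm{poly}(b)$, one can construct in time $\mathrm{poly}(P,q,2^c)$ a network on $\mathbb Z_P\times\mathbb Z_q$ with contents of $O(c)$ bits. The first $c$ bits are called the display, and the following hold.*

*(a) For every $\sigma$, some assignment fails nowhere and displays $Z(\sigma,h)$ at every $(h,v)$.*

*(b) If an assignment fails at an $\eta$ fraction of the vertices, then for some $\sigma$ and $h_0$ it displays $Z(\sigma,h+h_0)$ at all but an $O(\eta)$ fraction of the vertices $(h,v)$.*

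**The construction.** Take a relay system with $b\ge\max(2,r^2)$, whose group order has at most $r$ prime factors. Pad windows with zeros to length $b$, and put
$$Z(\sigma,h)=\big(z_{\sigma|_{W_j}}(h)\big)_{j\in J}.$$
Choose distinct primes $P=2^{O(b)}$ and $q=\mathrm{poly}(b)$ that do not divide $|G|$ and are large enough for the two lemmas. The new system lives on $G\times\mathbb Z_P\times\mathbb Z_q$ and includes the network layers for Lemma 4.2.

In addition, each old port $j$ becomes two ports, ordered as $j^0\mapsto j^1\mapsto(j^+)^0$. The window of both is the $j$-th entry of the display. Their weights are $\beta$ and $\beta^2w_j$, respectively, where $\beta$ is a small constant times $1/r$.

Each old route yields one new route for every choice of close pairs $(y_j,y'_j)$, one pair for each port of its layer:

- at $j^0$, the new route reads $y_j$ and steps by $(0,\delta_{a_j},0)$;
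- at $j^1$, it reads $y'_j$ and steps by $(d_j,-\delta_{a_j},0)$.

**Lemma 4.3 (Shrinking).** *The new system has label length $O(r\log b)$ and $2r+6\Delta$ ports. Its size is at most $2^{O(b)}$ times the old size, and it is built in time polynomial in this bound. If the old system is satisfiable, so is the new one. If the old system is $\gamma$-unsatisfiable, the new one is $\Omega(\gamma/r^2)$-unsatisfiable.*

## 5 Design and Analysis of the Reduction

### 5.1 Description of the Bandit Instance

Take a relay system over $\mathbb Z_N$ and a number $\gamma\in(0,1]$. Add two *anchor* layers. Each has one port with a full window, and one route of step $0$ for every label. This preserves satisfiability. There are now $r'=r+2$ ports, and $J$ still denotes the original ones. Write every step as an integer in $[N]$, so that the anchors step by $N$.

**Lanes.** List one *root* lane. Then list, for each port $j$, a lane $\mathrm{tail}_j$, a *symbol* lane $(j,a)$ for every $a\in\{0,1\}^{W_j}$, and a lane $\mathrm{head}_j$. Let $s$ be the number of lanes, and set
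$$Q=8s,\quad L=Q^{2s+1},\quad m=\lceil6r/\gamma\rceil,\quad M=m^2L,\quad B=3M,\quad\beta=B^{-3}.$$
The $i$-th lane has offset $\lambda=Q^{2i}$. Let $\Lambda$ be the set of offsets.

We now list the arms of a gap instance. Unlisted gaps pay zero. At the end, all payoffs are divided by $B$ so that they lie in $[0,1]$.

**Frame arms.** There are $M-2s$ *fillers*, whose only permitted gap is $M$. There are also four *guides*, associated with sets $U\subseteq[2s]$: all indices, the even indices, the odd indices, and the odd indices again. The permitted gaps of a guide are the differences between consecutive elements of $\{Q^u:u\in U\}+B\mathbb Z$. A permitted gap $g$ of a frame arm pays $g$.

**Label arms.** There is one arm for each label $\sigma$. Its *path* is the root followed by all symbol lanes $(j,a)$ with $a\ne\sigma|_{W_j}$, in order. The differences between consecutive offsets on the path are its *short gaps*, and each pays $\beta$.

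**Route arms.** There are $Nr'$ arms for each route. For each port $j$ of its layer, such an arm has a *passage*
$$\mathrm{tail}_j,\ (j,a_j),\ \mathrm{head}_j.$$
The two consecutive differences of offsets are short gaps and pay $\beta$. The arm also has the *long gap*
$$d_jB+\lambda(\mathrm{tail}_{j^+})-\lambda(\mathrm{head}_j).$$
It pays $\beta^2$ if $j$ is an anchor port, and $\beta^3w_j$ otherwise.

### 5.2 Analysis and Main Result

Call a round *covered* if, for every frame arm, it lies in an interval $(t_1,t_2]$ between consecutive plays whose gap is permitted. Call a round *free* if no frame arm is played in it.

**Lemma 5.1 (Rigidity).** *Suppose every round of an interval of length at least $(2s+3)B$ is covered. Then, outside its first and last $B$ rounds, its free rounds are exactly those in $c+o\Lambda+B\mathbb Z$, for some $c$ and some $o\in\{\pm1\}$. This set determines $o$ and $c\bmod B$.*

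Before the division by $B$, the intended payoff per $B$ rounds is
$$V=(M-2s+4)B+\beta(s-r'-1)+2\beta^2+\beta^3\sum_{j\in J}w_j.$$

**Lemma 5.2.** *If the relay system is satisfiable, then $\mathrm{OPT}\ge V/B^2$. If it is $\gamma$-unsatisfiable, then $\mathrm{OPT}\le V/B^2-B^{-12}$.*

**Theorem 5.3.** *There is a constant $c$ such that it is NP-hard to estimate $\mathrm{OPT}$ within additive error $1/\exp_3(c\log^*|I|)$, even on gap instances. It is also NP-hard to find a schedule with this error.*

*Proof.* Start from Lemma 3.6. Apply Lemma 4.3 as long as $b>Cr^2$, for a large constant $C$. Each application adds two prime factors to the group order and more than two ports, so the hypothesis of the construction is maintained.

If $b\ge2^r$, the next label length is $O(\log^2b)$. Otherwise it is $O(r^2)$, and the process stops. So there are $O(\log^*N)$ applications. The label lengths to which the lemma is applied sum to $O(\log N)$, so the final size is $\mathrm{poly}(N)$. At the end,
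$$b,r\le2^{O(\log^*N)},\qquad\gamma\ge2^{-O((\log^*N)^2)}.$$
Hence $s\le1+r'(2^b+2)$ and $B\le\exp_3(O(\log^*N))$. The bandit instance has size $\mathrm{poly}(N)$, and $|I|\ge N$. Lemma 5.2 gives the first claim. The second follows because the payoff of a listed periodic schedule can be computed exactly. ∎

**Corollary 5.4.** *Let $f(x)$ be bounded by a tower of twos of height $o(\log\log\log x)$, as every elementary function is. No deterministic approximation scheme for LSD bandits, for additive or relative error, runs in time $f(1/\epsilon)\,\mathrm{poly}(|I|)$ unless $\mathrm P=\mathrm{NP}$. None runs in time $|I|^{f(1/\epsilon)}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

*Proof.* At the error of Theorem 5.3, $f(1/\epsilon)$ is at most a tower of height $o(\log^*|I|)$, which is $O(\log\log|I|)$. Since $\mathrm{OPT}\le1$, relative error $\epsilon$ implies additive error $\epsilon$. ∎

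The same holds for randomized schemes under the corresponding randomized assumptions.

**Remark 5.5.** The hardness extends in two directions.

- *It holds for every fixed $k$.* Halve all payoffs and add $k-1$ arms that always pay $1$. If a round contains two original arms, replacing one by an unused new arm gains $1$ and loses at most $1$. So the new optimum is $k-1+\mathrm{OPT}/2$.
- *A polynomial additive loss does not help.* In a gap instance, $|\mathrm{OPT}(T)-T\cdot\mathrm{OPT}|\le n$, because cutting or repeating a schedule affects only the first play of each arm. Take $T$ to be a large polynomial in $|I|$. Then, unless P = NP, no deterministic algorithm with running time $\mathrm{poly}(|I|,T)$ always collects $\mathrm{OPT}(T)-T/\log\log\cdots\log T-\mathrm{poly}(|I|)$.

## 6 Approximation Algorithms

The first result shows that the lower bound is caused by the lack of monotonicity.

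**Theorem 6.1.** *For monotone instances, a deterministic algorithm estimates $\mathrm{OPT}$ within additive error $\epsilon$, and a randomized algorithm finds an $\epsilon$-optimal schedule, in time*
$$2^{2^{O(\epsilon^{-1}\log\epsilon^{-1})}}\,\mathrm{poly}(|I|).$$

The next shows that the error in Theorem 5.3 must tend to zero, unless P = NP.

**Theorem 6.2.** *For LSD instances, the same two tasks can be done in time $|I|^{f(1/\epsilon)}$, where $f(1/\epsilon)$ is a tower of twos of height $O(\epsilon^{-3})$.*

Finally, the conjecture of [FGPZ23] fails for the long-run approximation ratio studied there.

**Proposition 6.3.** *For any $k$ and arbitrary payoff functions, a randomized polynomial-time policy has expected long-run average payoff at least $\mathrm{OPT}/10$.*

## Conclusion and Further Directions

Monotonicity is not needed for a constant approximation of LSD bandits, nor for a polynomial-time additive scheme. It does decide whether the dependence on the accuracy can be elementary. Three questions are not settled here. (a) The height of the tower lies between the orders $\log\log\log(1/\epsilon)$ and $\epsilon^{-3}$. (b) Our two schemes treat additive error and $k=1$, while the lower bound also covers relative error and every fixed $k$. (c) The hard payoff functions have many sharp peaks, and it would be useful to know whether unimodal payoffs admit an elementary scheme.

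## References

- [AI22] D. Aharonov, S. Irani. Translationally invariant constraint optimization problems. arXiv:2209.08731.
- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- [AR94] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Struct. Algorithms*, 1994.
- [AS98] S. Arora, S. Safra. Probabilistic checking of proofs. *J. ACM*, 1998.
- [Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- [BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- [BSSS19] S. Basu, R. Sen, S. Sanghavi, S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.
- [CKR01] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
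- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [DR06] I. Dinur, O. Reingold. Assignment testers. *SIAM J. Comput.*, 2006.
- [FG04] M. Frick, M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Ann. Pure Appl. Logic*, 2004.
- [FGPZ23] A. Foussoul, V. Goyal, O. Papadigenopoulos, A. Zeevi. Last switch dependent bandits with monotone payoff functions. arXiv:2306.00338.
- [FKM+26] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869.
- [GMS10] S. Guha, K. Munagala, P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 2010.
- [HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- [Jus72] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.
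- [Kah96] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms*, 1996.
- [KI18] R. Kleinberg, N. Immorlica. Recharging bandits. *FOCS*, 2018.
- [KM26] R. Kleinberg, A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.
- [LCCG22] P. Laforgue, G. Clerici, N. Cesa-Bianchi, R. Gilad-Bachrach. A last switch dependent analysis of satiation and seasonality in bandits. *AISTATS*, 2022.
- [PCS22] O. Papadigenopoulos, C. Caramanis, S. Shakkottai. Non-stationary bandits under recharging payoffs. arXiv:2205.14790.
- [PT99] C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- [Röd85] V. Rödl. On a packing and covering problem. *European J. Combin.*, 1985.
- [SLZZ21] D. Simchi-Levi, Z. Zheng, F. Zhu. Dynamic planning and learning under recovering rewards. *ICML*, 2021.
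- [WX08] A. Wigderson, D. Xiao. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory of Computing*, 2008.

## A Background and Related Work

Kleinberg and Immorlica [KI18] gave an approximation scheme for increasing concave payoffs. Constant factors without concavity appear in [SLZZ21, PCS22, FGPZ23]. Laforgue et al. [LCCG22] address the hardness of exact planning, and approximate the optimum by blocks that are themselves hard to compute. Guha, Munagala and Shi [GMS10] prove polynomial inapproximability for a non-monotone version of a different restless model, with several states per arm and compactly encoded input.

In periodic scheduling, Kleinberg and Mishra [KM26] prove NP-hardness of the pinwheel problem and of exact planning with concave payoffs. They also give a pinwheel scheme whose running time has a tower upper bound. Fotakis et al. [FKM+26] prove PSPACE-completeness of the pinwheel problem. They use periodic jobs to enforce a calendar up to reflection, which is similar in purpose to our frame. These hardness results concern exact solutions. Aharonov and Irani [AI22] study translation-invariant constraint optimization on grids. Frick and Grohe [FG04] derive a non-elementary parameter dependence from P ≠ NP in model checking.

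Several ingredients below are known. Lemma 4.2 combines assignment testers with the degree reduction of [PY91] and a replacement product [HLW06]. Its repeated use follows the idea of proof composition [AS98]. Lemma 4.1 uses strict convexity and a digit expansion in the manner of Behrend [Beh46]. The algorithms use the separation of scales of [KI18], the random offsets of [PCS22], the recurrent intervals of [FGPZ23], partitions by random priorities [CKR01], and the Rödl nibble [Röd85, Kah96].

## B Relay Systems: Omitted Proofs

**Proof of Lemma 3.5.** (a) Suppose a rule maps $(h,v)$ to $(h',v')$. In each of its layers, give the route of $(v,\xi_g(h,v),\xi_g(h',v'))$ to the first port at $(g,h,v)$ and to the second port at $(g,h',v')$.

(b) Call a site *idle* if, in some network layer, none of its first-port tokens has a linked head. An idle site lacks at least $m$ of its possible link ends. So at most a $2\eta$ fraction of the sites are idle.

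Let $x$ be a non-idle site with label $(v,\xi)$. Fix a rule $i$ and put $d=(0,s_i(v),\pi_i(v)-v)$. Each of the rule's three layers has a link from a first-port head at $x$ to one of the sites $x\pm d$. Two of these links reach the same site. By (L2), that site has the phase of $x$, and by (L1) both links are honest. Therefore $x+o(x)d$ has the phase of $x$ and a label $(\pi_i(v),\xi')$ with $(\xi,\xi')\in R_{i,v}$.

Fix $g$, and let $\iota$ be the number of idle sites in its fiber. For a phase $\phi$ of sign $o$ and for $v_0\in\mathbb Z_q$, define
$$X_{\phi,v_0}=\{(h,v):\text{ the site }(g,oh,ov+v_0)\text{ has phase }\phi\text{ and a label with track }v\}.$$
Every site whose label has a valid track, and so every non-idle site, corresponds to exactly one element of exactly one such set. By the previous paragraph, the element of a non-idle site is mapped into its own set by every rule, and its relations hold.

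By expansion, the sets of size at most $|K|/2$ have total size at most $\iota/\kappa$. At most one set is larger. So a largest set misses at most $(1+1/\kappa)\iota$ elements of $K$. Take $(\phi_g,v_g)$ from this set, read $\xi_g$ from its labels, and extend $\xi_g$ arbitrarily. Summing over $g$ gives the claim. ∎

**Proof of Lemma 3.6.** Take an instance from (T3). Add isolated variables until their number is a prime $q$, which at most doubles it. Split the constraints into $O(1)$ matchings. Each matching is a rule that swaps the endpoints of its constraints, with trivial relations at fixed points. Add the permutations of (T1), with trivial relations.

This is a network with $P=1$. Take its network layers, with $G$ trivial. Completeness is Lemma 3.5(a). By Lemma 3.5(b), a loose solution of value $6\Delta-\eta$ yields an assignment that violates an $O(\eta)$ fraction of the constraints. So $\eta=\Omega(1)$ in the negative case. ∎

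## C Shrinking the Labels: Omitted Proofs

**Proof of Lemma 4.1.** Write $a$ in base $b$, as a vector with $R=\lceil b/\log_2b\rceil$ digits. Put
$$u(a)=(-2a,\,1,\,\|a\|^2),\qquad v(a')=(a',\,\|a'\|^2,\,1).$$
All entries are at most $b^3$ in absolute value, and $\langle u(a),v(a')\rangle=\|a-a'\|^2<b^3$. Let $\ell=2b^3$ and $H=80b^8$, and define
$$\delta_a=\sum_{i=1}^{R+2}u_i(a)H^i,\qquad\theta_{a'}=\frac1\ell\sum_{i=1}^{R+2}v_i(a')H^{-i}.$$

Expand the product $\theta_{a'}\delta_a$. Terms with a positive power of $H$ are integers, since $\ell$ divides $H$. Terms with a negative power total at most $4b^8/(\ell H)=1/(20\ell)$ in absolute value.

Let $P_0=20\ell H^{R+3}=2^{O(b)}$, and round $\theta_{a'}$ to a multiple of $1/P$. This changes the product by at most $1/(20\ell)$. Hence, modulo $10\ell$, the number $10\ell\,\theta_{a'}\delta_a$ is within $1$ of $10\|a-a'\|^2$.

Define $z_{a'}(h)=\lfloor10\ell\,\theta_{a'}h\rfloor\bmod10\ell$. Then $z_{a'}(h+\delta_a)-z_{a'}(h)$ is also within $1$ of $10\|a-a'\|^2$. It lies in $\{0,\pm1\}$ if $a=a'$, and in $[9,5\ell]$ otherwise. ∎

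**Proof of Lemma 4.2.** *Step 1: a shift-invariant test.* Let $E$ be a binary linear code of length $\ell=\mathrm{poly}(b)$ and distance $\rho\ell$, with $\rho>0$ constant. Take it long enough to encode a pair $(\sigma,h)$ or a display. Put
$$C(\sigma,h)=\big(E(\sigma,h),\,E(Z(\sigma,h))\big).$$
Let $s_1,\dots,s_\nu$ be the elements from (T2). For each $t\in[\nu]$, apply (T4) to a circuit of size $\mathrm{poly}(b)$ that accepts exactly the pairs of the form $(C(\sigma,h'),C(\sigma,h'+s_t))$.

At each $h\in\mathbb Z_P$, place a variable $z(h)\in\{0,1\}^c$, a word $X(h)$ of $2\ell$ Boolean variables, and the auxiliary variables of all $\nu$ testers. Impose tester $t$ on $(X(h),X(h+s_t))$. Also compare each bit of the second half of $X(h)$ with the same bit of $E(z(h))$.

These constraints are the shifts of $\mathrm{poly}(b)$ *patterns*. A pattern relates a variable $u$ at $h$ to a variable $u'$ at $h+s$. Repeat patterns so that the testers have equal sizes up to a factor of two, and so that the testers and the comparisons each form a constant fraction of all patterns. For every $\sigma$, the choice $X(h)=C(\sigma,h)$, $z(h)=Z(\sigma,h)$ extends to a satisfying assignment.

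Now suppose an $\eta$ fraction of the constraints is violated. By (T4), for all but an $O(\eta)$ fraction of the pairs $(h,t)$, the tester's input is within Hamming distance $\rho\ell/4$ of an accepted input. In that case $X(h)$ is this close to $C(\sigma,h+h_0)$ for a unique pair $(\sigma,h_0)$, and $h+s_t$ yields the same pair. By expansion, one pair serves all but an $O(\eta)$ fraction of the $h$.

If $z(h)\ne Z(\sigma,h+h_0)$ at such an $h$, then at least a $3\rho/4$ fraction of its comparisons fail. So $z(h)=Z(\sigma,h+h_0)$ for all but an $O(\eta)$ fraction of the $h$.

*Step 2: bounded degree.* Give each pattern two tracks, one for each of its variables. Repeat the whole list until at least half of the $q$ tracks are used. The display at $(h,v)$ is a copy of $z(h)$. If track $v$ belongs to a variable $u\ne z$, the content also holds a copy of variable $u$ at $h$. Values outside a variable's domain are rejected. There are four groups of rules, each of constant size.

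1. Swap the two tracks of each pattern, shifting $h$ by $\pm s$, and check the pattern.
2. Apply (T1) to the tracks of each variable, and check that the copies are equal.
3. Apply (T1) to all tracks, and check that the displays are equal.
4. Map $(h,v)$ to $(h+s_t,v)$, where $t\equiv v\pmod\nu$, with a trivial relation.

Part (a) is immediate. For (b), decode every variable by plurality, using all displays at $h$ for $z(h)$. By groups 2 and 3, only an $O(\eta)$ fraction of the vertices disagree with the decoding. By group 1, the decoding violates an $O(\eta)$ fraction of the constraints. Step 1 then applies.

It remains to check expansion. Suppose the rules map $\partial$ elements of a set $X$ outside it. By group 3, $X$ differs in $O(\partial)$ elements from a set $A\times\mathbb Z_q$. By group 4 and (T2), $q\min(|A|,P-|A|)=O(\partial)$. If $|X|\le Pq/2$, this gives $|X|=O(\partial)$. ∎

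**Proof of Lemma 4.3.** The display has $O(r\log b)$ bits, and each old route yields $b^{O(r)}$ new ones. Since $b\ge r^2$, the stated parameters follow.

*Completeness.* Label fiber $g$ with the assignment for $\sigma(g)$ from Lemma 4.2(a), and route the network layers by Lemma 3.5(a). Given $(g,h,v)$ and $j$, take the old route $\theta(g,j)$. For every port $i$ of its layer, choose the close pair
$$(y_i,y'_i)=\big(z_{a_i}(h),\,z_{a_i}(h+\delta_{a_i})\big).$$
Give the resulting new route to port $j^0$ at $(g,h,v)$ and to port $j^1$ at $(g,h+\delta_{a_j},v)$. It reads the correct entries. Its next step leads to port $(j^+)^0$ at $(g+d_j,h,v)$, which receives the same route.

*Soundness.* Take a loose solution of multiplicity $m$. Divide all counts by $m|G|Pq$, and let the network layers contribute $6\Delta-\eta$. By Lemmas 3.5(b) and 4.2(b), there are $\phi_g$, $\sigma(g)$ and $h_g$ such that all but a $C\eta$ fraction of the sites are good, where $C\ge1$ is an absolute constant. Here a site $(g,o_gh,\cdot)$ is *good* if it has phase $\phi_g$ and displays $Z(\sigma(g),h+h_g)$.

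At most $4rC\eta$ links with an index of the form $j^0$ touch a site that is not good. Any other link of index $j^0$ joins two good sites in one fiber, so it is honest by (L1). It therefore joins the head of a $j^0$-token at some $(g,o_gh,v)$ to the tail of a $j^1$-token at $(g,o_g(h+\delta_{a_j}),v)$. The route reads close entries at these sites. By Lemma 4.1, $a_j=\sigma(g)|_{W_j}$.

Merge the two tokens of each such link into one old token at $(g,j)$. It carries the underlying old route, the tail of the first token and the head of the second. Let the number of merged pairs be $r-\zeta$, where $\zeta\ge0$. At most $2\zeta$ tokens outside the network layers remain unmerged, and they touch at most $4\zeta$ links.

Regard each link of index $j^1$ between merged tokens as an old link of index $j$. With labels $\sigma(g)$ and phases $\phi_g$, this is an old loose solution of multiplicity $mPq$. Indeed, all merged tokens lie at good sites, honest links become honest links, and distinct layers stay distinct. So (L1) and (L2) are inherited.

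The new value is therefore at most
$$6\Delta-\eta+\beta\,(r-\zeta+4rC\eta)+\beta^2\Big(\sum_jw_j-\gamma+4\zeta\Big).$$
For $\beta=1/(4rC)$, this is at most the total weight of the new ports minus $\beta^2\gamma$. ∎

## D Analysis of the Reduction: Omitted Proofs

The choice of $Q$ and $M$ gives the following property.

**(G)** If $\sum_{u=1}^{2s}c_uQ^u\equiv0\pmod M$ with integers $|c_u|\le2s$, then all $c_u$ are zero.

Indeed, the sum is smaller than $M$ in absolute value, and its leading term exceeds all the others together. In particular, the nonzero differences $Q^u-Q^{u'}$ are distinct modulo $M$.

**Proof of Lemma 5.1.** Throughout the interval, the fillers occupy $M-2s$ residue classes modulo $M$. Let $F$ be the set of the other $2s$ residues. Each guide is played more than $2s$ times in the interval, so it traces a simple cycle in $F$. By (G), this cycle uses all of the guide's gaps equally often.

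For the first guide, the cycle must have length exactly $2s$. So $F$ is the vertex set of a polygon whose sides are $e_u=Q^{u+1}-Q^u$, with exponents taken cyclically in $[2s]$, in some order. The other guides show that each $e_u+e_{u+1}$ is a difference of two vertices. It is thus the sum of a proper nonempty set of consecutive sides. By (G), that set is $\{e_u,e_{u+1}\}$. So the sides are in their natural order or its reverse, and
$$F=c+o\,\{Q^u:u\in[2s]\}.$$

Each nonzero difference occurs at most once in $F$. Hence the guide for $U$ takes its gaps in cyclic order, reversed if $o=-1$. It is played on $c_U+o\{Q^u:u\in U\}+B\mathbb Z$ for some $c_U\equiv c\pmod M$.

There are three such offsets $c_U$ modulo $B$. On the odd indices, three guides use all of them. On the even indices, two guides use two of them, and the third gives the free rounds. Finally, a nontrivial shift or a reflection preserving $\Lambda$ modulo $B$ would produce a repeated difference, which proves uniqueness. ∎

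**Proof of Lemma 5.2.** We work with the payoffs before division by $B$.

*Completeness.* The fillers take the residues modulo $M$ outside $\{Q^u\}$. The four guides take the offsets $M$, $2M$, $2M$ and $0$. The free rounds are then $\Lambda+B\mathbb Z$.

On the rounds $xB+\Lambda$, play the path of the label $\sigma(x\bmod N)$ and the passages of the routes $\theta(x\bmod N,j)$. The passages form infinite chains $(x,j)\to(x+d_j,j^+)$, each with a single route. Each chain meets any $N$ consecutive values of $x$. So there are at most $Nr'$ chains, and each gets its own arm. The payoff per $B$ rounds is $V$.

*Soundness.* Take an optimal periodic schedule, extended to all of $\mathbb Z$. All counts below are averages per $B$ rounds.

*Step 1: cells.* Let the frame arms earn $(M-2s+4)B-f$. Then at most $f$ rounds are uncovered.

Call $c$ a *center* if all rounds within distance $(s+3)B$ of it are covered, and Lemma 5.1 for this interval gives the residue of $c$. Its *cell* is $c+o\Lambda$ and its *phase* is $(c\bmod B,\,o)$, with sign $o$. Two centers less than $2B$ apart have the same phase.

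Cut time into *blocks* of $B$ rounds, so that each block has at most one center. By averaging, we can place the cuts so that at most a $2L/B\le m^{-2}$ fraction of the blocks have a center among their first or last $L$ rounds.

Let $\eta_1$ be the fraction of blocks without a center. Each uncovered round accounts for at most $2s+7$ such blocks, so $f\ge\eta_1/B$. A free round outside all cells lies in or next to such a block. So there are at most $3B\eta_1$ of these rounds.

*Step 2: full cells.* A short gap that ends in a cell starts in the same cell. By (G), it joins exactly the two lanes that define it. So the short gaps split the $s$ lanes of the cell into chains, each of which is a single lane or part of a label path or passage.

No chain contains two of the $r'+1$ lanes $\mathrm{root},\mathrm{tail}_j$. So the cell has at most $s-r'-1$ short gaps. Call the cell *full* if equality holds.

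In a full cell, every chain contains one of these $r'+1$ lanes. A chain with a tail has at most $3$ lanes, and the chain with the root has at most $s-3r'$. All these bounds must be tight. Thus the cell consists of the whole path of one label $\sigma$ and, for each port $j$, a whole passage through $(j,\sigma|_{W_j})$. We regard the passages as tokens.

Let $\eta_2$ be the fraction of blocks that have a cell which is not full. Let $\eta_3$ be the fraction with a full cell in which some anchor passage is not entered by a long gap. Put $\eta=\eta_1+\eta_2+\eta_3$. At most $y=3B(\eta_1+\eta_2)$ free rounds lie outside full cells. Hence
$$\#\text{short gaps}\le s-r'-1-\eta_2+3B\eta_1,\qquad\#\text{anchor long gaps}\le2-\eta_3+y.\tag{1}$$

*Step 3: links.* Consider a long gap of port $j$ between full cells. It leads from offset $\lambda$ in a cell $(c,o)$ to offset $\lambda'$ in a cell $(c',o')$. Both lanes are heads or tails of the arm's layer, and
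$$c'-c-d_jB=\lambda(\mathrm{tail}_{j^+})-\lambda(\mathrm{head}_j)+o\lambda-o'\lambda'.\tag{2}$$

Suppose the phases are equal. By (G), the right side of (2) vanishes identically. For $o=1$, the gap leads from $\mathrm{head}_j$ to $\mathrm{tail}_{j^+}$. For $o=-1$, it leads from $\mathrm{tail}_{j^+}$ to $\mathrm{head}_j$. In both cases the tail lies $o\,d_j$ blocks after the head. This is (L1).

Suppose gaps of two different layers join the same two phases. Their right sides in (2) are congruent up to sign and involve disjoint lanes. By (G), both vanish identically. So $c\equiv c'\pmod B$, and summing the coefficients gives $o=o'$. This is (L2).

*Step 4: folding time onto $\mathbb Z_N$.* Call a block *regular* if its cell is full, its center is not among its first or last $L$ rounds, and both its anchor passages are entered by long gaps from full cells. At most a $4B\eta+m^{-2}$ fraction of the blocks are irregular.

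The right side of (2) is less than $L$ in absolute value. So a long gap of port $j$ from a full cell into a regular block $x$ starts in the cell of block $x-d_j$. In particular, both anchor gaps come from block $x-N$. That block has the same label, because anchors read whole labels. It has the same phase by (L2).

Group the blocks into *eras* of $mN$ consecutive blocks. Within an era, call $x\in\mathbb Z_N$ *stable* if all $m$ blocks congruent to $x$ are regular. These blocks then share a label and a phase. The non-anchor tokens at stable sites, with the long gaps between them, form a loose solution of multiplicity $m$. These gaps have total weight at most $\sum_Jw_j-\gamma$.

Every other non-anchor long gap is of one of three kinds:

- it has an end outside the full cells (at most $2y$ gaps);
- it touches a full cell at an unstable site (at most $2rm(4B\eta+m^{-2})$ gaps);
- it joins stable sites of two eras, and so ends in the first $N$ blocks of an era (at most $r/m$ gaps).

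Since $3r/m\le\gamma/2$ and $14rm\le B$, all non-anchor long gaps have total weight at most $\sum_Jw_j-\gamma/2+B^2\eta$. Together with (1), the payoff falls short of $V$ by at least
$$\frac{\eta_1}B+\beta(\eta_2-3B\eta_1)+\beta^2\big(\eta_3-3B(\eta_1+\eta_2)\big)+\beta^3\Big(\frac\gamma2-B^2\eta\Big).$$
As $\beta=B^{-3}$, the coefficients of $\eta_1,\eta_2,\eta_3$ are positive. So the shortfall is at least $\beta^3\gamma/2\ge B^{-10}$. Dividing by $B^2$ completes the proof. ∎

## E Approximation Algorithms: Omitted Proofs

Notation in this appendix is independent of the reduction. We assume $\epsilon$ is small and write $r=\lceil1/\epsilon\rceil$. It suffices to obtain error $O(\epsilon)$. Losses are measured per round.

### E.1 Monotone Payoffs

**Proof of Theorem 6.1.** Take an optimal periodic schedule. By monotonicity, deleting a play never lowers the payoff of another. Delete every $(r+1)$-th play of each arm, so that all runs of consecutive plays have length at most $r$.

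Among the pairs $(K,K')=(r^{13j},r^{13j+13})$ with $0\le j<r$, there is one for which the arms of frequency in $(1/K',1/K]$ have total frequency at most $\epsilon$. Delete those arms. There remain at most $K$ *fast* arms, of frequency above $1/K$, and *slow* arms, of frequency at most $1/K'$.

*Templates.* A template has $B=r^{11}K$ rounds. It gives some rounds to $K$ placeholder arms. Among the others it marks disjoint intervals of length at most $r$, called *sockets*. Let $c_l$ be the number of sockets of length $l$.

Concatenate $r^7$ independent uniformly random stretches of the schedule, each of length $r^4K$. In each stretch, delete the runs that meet its first or last round, and turn the slow runs into sockets. A stretch loses at most two sockets and at most $K+2r$ of fast payoff.

Apply Chebyshev's inequality and a union bound to the fast payoff and the $r$ socket counts. We obtain a template in which the fast payoff per round and each $c_l/B$ are at most $O(r^{-3})$ below their values in the schedule.

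*The algorithm.* Try every $j$ and every template. Assign arms to the placeholders by a maximum-weight matching, where weights are payoffs under periodic repetition. For the remaining arms, let $q_i(u,l)=p_i(u)+\sum_{\tau=1}^{l-1}p_i(-\tau)$ for $u\in[\tau^{\max}]$ and $l\in[r]$. Maximize $\sum q_i(u,l)x_{i,u,l}$ over $x\ge0$, subject to
$$\sum_{i,u}x_{i,u,l}\le\frac{c_l}B\ \ \forall l,\qquad\sum_{u,l}u\,x_{i,u,l}\le1\ \ \forall i,\qquad\sum_{u,l}x_{i,u,l}\le\frac1{K'}\ \ \forall i.$$

For the template found above, take the frequencies of the slow runs, with rests capped at $\tau^{\max}$. They become feasible after removing the matched arms and scaling down for each $l$. This loses at most $K/K'+r^2\cdot O(r^{-3})$. So the best sum of matching value and LP value is at least $\mathrm{OPT}-O(\epsilon)$.

*Rounding.* Repeat the best template. Put $\pi_u=\lceil u/B\rceil+1$. Each remaining arm independently picks $(u,l)$ with probability $\pi_uBx_{i,u,l}/(1+\epsilon)$. These probabilities sum to at most $(1+2B/K')/(1+\epsilon)\le1$. The arm requests a socket of length $l$ in every $\pi_u$-th repetition, from a uniformly random offset.

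Consecutive served requests are separated by at least $u$ rests. By monotonicity, each but the first earns at least $q_i(u,l)$. In one repetition, the number of requests of length $l$ is a sum of independent indicators with mean at most $c_l$. So at most $\sqrt B$ of them are refused in expectation, and the total loss is at most $r^2/\sqrt B\le\epsilon$.

Repeating the first $nr$ repetitions periodically loses a further $O(\epsilon)$. This also shows that the computed sum is at most $\mathrm{OPT}+O(\epsilon)$. There are at most $(K+3)^B$ templates and $B\le r^{13r}$, which gives the running time. ∎

### E.2 General LSD Payoffs

We need the fractional form of the Rödl nibble [Röd85, Kah96]. We include a proof to record that its parameters are elementary. For edge weights $Y$, let $Y(v)$ be the total weight of the edges containing $v$, and $Y(u,v)$ that of the edges containing both $u$ and $v$.

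**Lemma E.1.** *Let $\alpha\le1/2$. Consider a hypergraph on $V$ with edge sizes between $2$ and $h$. Suppose $Y\ge0$ satisfies $Y(v)\le1$ and $Y(u,v)\le\delta$ for $u\ne v$, where $\delta=2^{-(h/\alpha)^C}$ and $C$ is a large constant. Then a randomized polynomial-time algorithm finds a matching of expected size at least $\sum_fY_f-2\alpha|V|$.*

*Proof.* Let $\gamma=\alpha/h$. Independently mark each edge $f$ a Poisson$(\gamma Y_f)$ number of times, and each vertex a Poisson$(\gamma(1-Y(v)))$ number of times. Select the marked edges that meet no other marked edge. Edge $f$ is selected with probability at least $\gamma e^{-\alpha}Y_f$.

A vertex *survives* if neither it nor any of its edges is marked, which has probability $e^{-\gamma}$. A set $S$ of at most $2h$ vertices survives with probability between $e^{-\gamma|S|}$ and $e^{-\gamma|S|+2h^2\delta}$. Put $Y'_f=e^{\gamma(|f|-1)}Y_f$ on surviving edges, and zero elsewhere. Then $\mathbb E\sum Y'_f\ge e^{-\gamma}\sum Y_f$.

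Given that $v$ survives, $Y'(v)$ has mean at least $Y(v)$ and second moment at most $Y(v)^2+O(h^2\delta)$. The latter holds because the pairs of edges through $v$ that share another vertex have $\sum Y_fY_g\le h\delta$. So scaling down to restore $Y'(v)\le1$ costs $O(h\sqrt\delta)|V|$ in expectation. The bound $\delta$ grows by a factor of at most $e$.

Repeat this $t=\lceil\gamma^{-1}\ln\alpha^{-1}\rceil$ times. The expected number of selected edges is at least
$$e^{-\alpha}(1-\alpha)\sum_fY_f-O\big(t^2h\sqrt{e^t\delta}\big)|V|.$$
Since $\sum_fY_f\le|V|/2$, the claim follows. ∎

**Proof of Theorem 6.2.** *Step 1: items.* An *item* $e$ is an arm together with a set $A_e$ of $r$ integers with minimum $0$. Its length is $\ell_e=\max A_e+2$. Its weight $w_e$ is the payoff of playing the arm on $A_e$ after a rest, not counting the first play.

A copy of $e$ placed at $t$ occupies the rounds $t+A_e$ and reserves its arm during $[t,t+\ell_e)$. In a *packing*, occupied rounds are disjoint, and so are the reservations of each arm. Playing a packing earns at least its weight.

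Conversely, take an optimal periodic schedule. Delete every $(r+1)$-th play of each arm, and group the plays in between into items. Every play other than the first of its item keeps its positive state or moves to a negative state that is no lower. So it earns no less. Discard the items longer than $nr^2$. The result is a periodic packing of weight at least $\mathrm{OPT}-3\epsilon$.

*Step 2: separating scales.* Let $x_e$ be the number of copies of $e$ per round, and put
$$\mu_x(d)=\sum_ex_e\,|A_e\cap(A_e+d)|.$$
Then $\sum_d\mu_x(d)\le r$. Let $K_0=r$ and $K_{j+1}=2^{2^{K_j}}$, and define
$$D_j=[-K_j,K_j]\cup\{d:\mu_x(d)\ge1/K_j\}.$$

Call $e$ *bad for $j$* if $K_j<\ell_e\le K_{j+1}$, or if $A_e$ has a difference in $D_{j+1}\setminus D_j$. Each item is bad for at most $r^2$ indices. So for some $j<r^3$, deleting the bad items loses at most $\epsilon$. Delete them, and write $K=K_j$, $K'=K_{j+1}$ and $D=D_j$. Every item is now *short* ($\ell_e\le K$) or *long* ($\ell_e>K'$), and
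$$\mu_x(d)\le1/K'\quad\text{for all }d\notin D.\tag{3}$$
The set $D$ is symmetric, contains $0$ and has $O(rK)$ elements. The algorithm tries all choices of $j$ and $D$.

Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(K)}$. Call it *negligible* if it is at most a moderate quantity divided by $\sqrt{K'}$.

For each possible set $A$ of a short item, declare *fast* the $2K$ arms of highest weight on $A$, or all arms if there are fewer. The number of fast arms is moderate, so deleting their long items has negligible cost. Then move each short copy of a non-fast arm to one of the $2K$ best arms for its set. One of these is available, since fewer than $2K$ other short copies overlap it. Now fast arms have only short items, and the other arms have only long items.

*Step 3: a linear program.* Split each long $A_e$ into *clusters*, the connected components under differences in $D$. The *shape* of a cluster is its translate with minimum $0$. Let $n_S(e)$ count the clusters of $e$ of shape $S$. Shapes lie in the $r$-fold sumset $rD$, so their number is moderate.

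Since $|mD|\le(m+1)^{|D|}$ for all $m$, some $m\le\mathrm{poly}(K)$ satisfies
$$|(m+2r)D|\le(1+\epsilon)\,|mD|.$$

A *socket* of shape $S$ placed at $t$ occupies $t+S$ and belongs to no arm. A *template* is a packing of sockets and short items of fast arms, all placed at points of $mD$.

The LP chooses a distribution over templates, and numbers $x_e\ge0$ for the long items of non-fast arms. It maximizes
$$\sum_ew_ex_e+\frac{\mathbb E[\text{weight of the template}]}{|mD|}$$
subject to (3), to $\sum_{e\text{ of arm }i}\ell_ex_e\le1$ for each arm, and to
$$\sum_en_S(e)\,x_e\le\frac{\mathbb E[\text{number of sockets of shape }S]}{|mD|}\quad\text{for each }S.$$

A uniformly random shift of our packing, with long copies replaced by their clusters, gives a feasible solution. So the LP value is at least $\mathrm{OPT}-O(\epsilon)$. It remains to round any feasible solution with loss $O(\epsilon)$. Note that feasibility implies $\sum_{e,S}n_S(e)x_e\le1$ and an objective of at most $1+\epsilon$.

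*Step 4: gluing templates.* Every integer $c$ independently draws a uniform priority and a template, which it shifts by $c$. Round $t$ is owned by the integer of highest priority in $t+(m+r)D$. Keep a socket of $c$ if $c$ owns all its rounds. Keep a short copy of $c$ if $c$ owns its whole reservation. The kept pieces form a packing.

For a piece placed at $t\in c+mD$, the integer $c$ competes for all the relevant rounds, and all competitors lie in $t+(m+2r)D$. So the piece is kept with probability at least $1/((1+\epsilon)|mD|)$. Hence the short items retain a $1/(1+\epsilon)$ fraction of their LP value. Likewise, a socket of shape $S$ is present at a given point with a computable probability
$$\rho_S\ge\frac1{1+\epsilon}\sum_en_S(e)\,x_e.\tag{4}$$

Call two points *near* if their difference lies in the set $(2m+4r)D$, which has moderate size. Families of sockets with no near pair of placements between them depend on disjoint random choices.

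Set $x_e=0$ if two clusters of $e$ have near minima. By (3), this has negligible cost. Also set $x_e=0$ if $e$ has a cluster whose $\rho_S$ is less than $\epsilon/r$ divided by the number of shapes. By (4), this costs $O(\epsilon)$. Every $1/\rho_S$ still in use is now moderate.

*Step 5: filling the sockets.* Each non-fast arm independently picks item $e$ with probability $\ell_ex_e$. Put $u_e=\lceil\epsilon\ell_e\rceil$. The arm cuts time into *windows* of length $\ell_e+u_e$, from a uniformly random offset. It may start one copy in the first $u_e$ rounds of each window. Filling every window would earn at least $\sum_ew_ex_e/(1+2\epsilon)$ in expectation.

Form a hypergraph whose vertices are the windows and the kept sockets. Each allowed start whose clusters all coincide with kept sockets gives an edge, consisting of the window and these sockets. Its weight is
$$Y=\frac1{u_e}\prod_S\rho_S^{-n_S(e)}.$$
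The load of a window has mean $1$. Its variance is negligible, since each weight is negligible and each start is independent of all but a moderate number of others.

Now condition on the presence of a socket $v$. By (4), its load has mean at most $1$. Call two potential edges through $v$ *dependent* if they belong to the same arm, or if they have further sockets placed at near points. All other pairs have conditionally independent weights. We claim that the sum of $\mathbb E[YY']$ over dependent pairs is negligible.

- One arm contributes at most $r$ edges through $v$, each of negligible weight. So pairs from the same arm contribute a negligible multiple of the mean load.
- For items $e,e'$ of different arms, $\mathbb E[YY']$ is at most a moderate multiple of $x_ex_{e'}$. Fix the first edge. The second must have a cluster whose distance from $v$ is one of a moderate number of values, all outside $D$. By (3), the sum of $x_{e'}$ over these edges is negligible. The sum of $x_e$ over first edges is at most $1$.

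So the load of $v$ has negligible variance. Two edges through $v$ that share a second vertex are dependent, so $\mathbb E\sum_{u\ne v}Y(u,v)^2$ is negligible too.

Restrict to the windows, sockets and reservations inside $[1,T]$, where $T=r^2(n+K)$. This loses $O(\epsilon)$ and leaves at most $2T$ vertices in expectation. Take $\delta$ from Lemma E.1 with $h=r+1$ and $\alpha=r^{-2}$, so that $1/\delta$ is moderate. Delete the edges that contain a pair with $Y(u,v)>\delta$, and scale down overloaded vertices. The weight removed is at most
$$\delta^{-1}\sum_{u\ne v}Y(u,v)^2+\sum_v(Y(v)-1)_+.$$
Every pair within an edge includes a socket, so the expectation of this is a negligible multiple of $T$.

Before this trimming, the expected total weight equals the expected number of windows. Lemma E.1 therefore fills all but $O(T/r^2)$ windows in expectation, and each unfilled window loses at most $r$. Repeating the resulting packing with period $T$ completes the rounding.

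Finally, the number of choices of $D$ and the size of the LP are at most $|I|^{g(K)}$ for an elementary function $g$, and $K$ is at most a tower of height $O(r^3)$. ∎

### E.3 A Constant Approximation

**Proof of Proposition 6.3.** Write $\mathrm{OPT}=A^++A^-$, the payoffs earned in positive and in negative states.

The quantity $A^+$ is at most the maximum of $\sum_{i,g}p_i(g-1)x_{i,g}$ over $x\ge0$, with $2\le g\le\tau^{\max}+1$, subject to
$$\sum_{i,g}x_{i,g}\le k,\qquad\sum_gg\,x_{i,g}\le1\ \ \forall i.$$
Each arm independently picks $g$ with probability $gx_{i,g}/4$. It is a candidate every $g$ rounds, from a uniformly random offset. Play the candidates if there are at most $k$, and otherwise play nothing.

By Markov's inequality, a candidate is refused with probability at most $1/4$. So both a candidacy and the previous one succeed with probability at least $1/2$. This policy earns at least $A^+/8$.

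For the negative states, let $\rho_i=\sup_{l\ge2}\frac1l\sum_{\tau=1}^{l-1}p_i(-\tau)$. Then $A^-$ is at most the sum of the $k$ largest $\rho_i$. The supremum is attained at some $l\le|\tau^{\min}|+1$ or in the limit. Let each of these $k$ arms alternate its best run with one rest, or play forever in the limiting case. This earns at least $2A^-/3$.

The policy with the larger guarantee earns at least $\mathrm{OPT}/(8+3/2)\ge\mathrm{OPT}/10$. ∎
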